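# A Short Proof That an Uninformed Player Can Guarantee the Value of a Repeated Matrix Game

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite matrix game is repeated infinitely often. The row player knows only the number of rows and observes only his own payoffs. Megiddo proved that this player has a strategy under which, in every such game and against every opponent, the liminf of the average payoff is almost surely at least the value. We give a short proof. At the stages 1, 4, 9, … the player runs through a fixed list of mixed strategies, and at all other stages he uses the mixed strategy that has paid best on average so far. The analysis consists of one counting inequality and the strong law of large numbers for bounded martingale differences.

## 1. Introduction

A player who knows a matrix game can secure its value in the long run by repeating an optimal mixed strategy. Megiddo [8] showed that knowledge of the matrix is unnecessary. The player needs only the number of his pure strategies and the payoffs he has received. He need not see his opponent's moves, know how many moves the opponent has, or know a bound on the payoffs. An earlier result of this kind is due to Baños [3].

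The strategy in [8] tests the optimal strategies of ever finer grids of candidate matrices, and keeps the surviving candidates in a stack. The usual route today is through the stronger property of having no regret; see Auer, Cesa-Bianchi, Freund and Schapire [2], Hart and Mas-Colell [7], and the book [4]. There the player estimates what each row would have paid, by dividing the observed payoffs by the probabilities of the rows chosen. One then proves a regret inequality for the estimates and controls their errors. Allenberg, Auer, Györfi and Ottucsák [1] treat payoffs that need not be bounded.

It would be simpler to repeat whichever row has paid best, with occasional scheduled trials of the others. This fails in the game $\begin{bmatrix}1&0\\0&1\end{bmatrix}$. The opponent can predict every row and hold the payoff to 0, although the value is 1/2. We show that the same rule succeeds when it is applied to the rational *mixed* strategies.

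The ingredients have precedents.

- Following the best average, apart from a sparse set of forced trials, is Robbins's rule [10] for sampling from two fixed populations.
- Judging countably many mixed strategies by their own average payoffs, and splitting the total payoff among them, is already the idea of [8].
- The closest work is that of de Farias and Megiddo [6]. They follow the best of finitely many experts against a reacting opponent, using random exploration and phases of play. They show that in the long run this earns at least the liminf of each expert's observed average.
- Oesterheld, Demski and Conitzer [9] choose among countably many hypotheses by an auction. Each hypothesis has an account, and the total shortfall is bounded by the allowances paid into the accounts. Our Lemma 2 is an accounting argument of the same kind.

The contribution here is to reduce these ideas to a two-line strategy and a short, complete proof of Megiddo's theorem.

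## 2. The strategy

Let $G$ be a real $r\times c$ matrix, and let $|G|$ be the largest absolute value of its entries. At each stage $t=1,2,\ldots$, player I chooses a row and player II simultaneously chooses a column. Player I receives and observes the corresponding entry $X_t$. Player II may know $G$, the strategy of player I and all past moves, and he may randomize. When player I *plays* a mixed strategy $p$, he draws his row from $p$, independently of the past and of the current column. Put

$$w(p)=\min_j\sum_{i=1}^r p_iG_{ij},\qquad v(G)=\max_p w(p).$$

Fix a sequence $q_1,q_2,\ldots$ of rational mixed strategies in which every rational mixed strategy occurs infinitely often. For example, for $d=1,2,\ldots$ in turn, list the finitely many mixed strategies whose coordinates are integer multiples of $1/d$.

If $p$ has been played before stage $t$, its *record* $A_t(p)$ is the average payoff over all the stages before $t$ at which $p$ was played.

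**Strategy L**

1. If $t=m^2$ for an integer $m\ge1$, play $q_m$.
2. Otherwise, among the mixed strategies already played, play one with the highest record (the earliest in the list, in case of a tie).

The strategy uses only $r$ and the past payoffs.

**Theorem** (Megiddo [8]). *Let $G$ be any finite real matrix with $r$ rows, and let player I follow L. Then, for every strategy of player II,*

$$\operatorname{Prob}\Big\{\liminf_{t\to\infty}\frac1t\sum_{s=1}^t X_s\ \ge\ v(G)\Big\}=1 .$$

## 3. Proof of the theorem

We need two lemmas. The first says that a good mixed strategy eventually has a good record.

**Lemma 1.** *Under L, for each rational mixed strategy $p$, almost surely $\liminf_{t\to\infty}A_t(p)\ge w(p)$.*

*Proof.* By rule 1, $p$ is played infinitely often. Let $Y_n$ be the payoff at its $n$th play, and let $H_n$ be the history of moves before that play. Under L, the history alone determines which mixed strategy is played next. Conditioning on $H_n=h$ therefore just means that the game begins with $h$. The next row then has distribution $p$ and is independent of the next column, so $E[Y_n\mid H_n]\ge w(p)$. Since $H_n$ determines $Y_1,\ldots,Y_{n-1}$,

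$$E[Y_n\mid Y_1,\ldots,Y_{n-1}]\ge w(p).$$

Also $|Y_n|\le|G|$. The strong law of large numbers (see the Appendix) gives $\liminf_n (Y_1+\cdots+Y_n)/n\ge w(p)$ almost surely. These averages are the successive records of $p$. □

The second lemma involves no probability. Fix a real number $a$ and put $C=|G|+|a|$, so that $X_s-a\ge -C$ for all $s$. Call a stage *safe* if the mixed strategy played there has been played before and has a record of at least $a$. Call all other stages *risky*.

**Lemma 2.** *For every $t$,*

$$\sum_{s=1}^t (X_s-a)\ \ge\ -C\cdot\#\{s\le t:\ s\text{ is risky}\}.$$

*Proof.* It suffices to prove this with both sides restricted to the stages at which a given $p$ is played, and then to sum over $p$. We use induction along those stages. Initially both sides are 0.

A risky stage lowers the right side by $C$ and the left side by at most $C$.

Just before a safe stage the left side is nonnegative, because the record of $p$ is at least $a$. Just after it, the left side is therefore at least $-C$. The right side is at most $-C$, because the first play of $p$ was risky. □

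*Proof of the theorem.* Let $a<v(G)$. Since $w$ is continuous, some rational mixed strategy $p$ has $w(p)>a$. By Lemma 1, almost surely there is a finite $T$ such that $A_t(p)$ is defined and at least $a$ for all $t>T$. Rule 2 selects a highest record, so every non-square stage after $T$ is safe. Thus at most $T+\sqrt t$ of the first $t$ stages are risky. By Lemma 2,

$$\frac1t\sum_{s=1}^t X_s\ \ge\ a-\frac{C\,(T+\sqrt t)}{t}\ \longrightarrow\ a .$$

Apply this with $a=v(G)-1/k$ for $k=1,2,\ldots$, and intersect the resulting events of probability one. □

## 4. Discussion

The proof never has to show that player I identifies a good mixed strategy. Player II may well make a bad one look good for a long time. To do so, however, he must actually pay for its good record. Lemma 2 says that at safe stages he can take back only that surplus and one further loss.

The only limit theorem used is the one that a fully informed player already needs in order to secure $v(G)$ almost surely against an adaptive opponent. For each $a$ it is applied to a single mixed strategy, and no rate of convergence is needed. This accounts for the savings over the earlier arguments.

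- Compared with [8], there are no candidate matrices or values, no stack, no test lengths, and no estimates of the probability of discarding a good candidate.
- Compared with the no-regret proofs [2, 4, 7], there are no estimates of unobserved payoffs, no potential function or approachability theorem, and no exploration rate to balance against the variance of an estimator. The unknown size of the payoffs needs no separate treatment, since L only compares averages.
- Compared with [6], there are no phases and no random exploration, and the list of alternatives is infinite. The last point is needed because, for $r\ge2$, no finite list contains an optimal strategy for every game. It costs nothing in Lemma 2, where the number of alternatives does not appear.

The no-regret methods do prove more than the theorem. They compete with the best row in hindsight, and those of [2] come with good rates of convergence. We claim neither property for L.

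As in [8], the zero-sum formulation is only a convenience. In a finite $n$-person game, let the columns of $G$ be the joint choices of the other players, and let the entries be player I's payoffs. The theorem then says that L secures his mixed maximin payoff $v(G)$, even if the others correlate their moves.

## Appendix

Lemma 1 uses the following standard form of the strong law. We include Rajchman's classical argument (see [5, Section 5.1]), so that the proof of the theorem depends on no cited result.

**Lemma.** *Let $Y_1,Y_2,\ldots$ be random variables, and let $M$ and $b$ be constants such that $|Y_n|\le M$ and $E[Y_n\mid Y_1,\ldots,Y_{n-1}]\ge b$ for all $n$. Then almost surely*

$$\liminf_{n\to\infty}\frac{Y_1+\cdots+Y_n}{n}\ge b.$$

*Proof.* Put $D_n=Y_n-E[Y_n\mid Y_1,\ldots,Y_{n-1}]$ and $W_n=D_1+\cdots+D_n$. Then $|D_n|\le2M$ and $E[D_kD_n]=0$ for $k<n$, so $E[W_n^2]\le4M^2n$. Hence

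$$E\sum_{m=1}^\infty\Big(\frac{W_{m^2}}{m^2}\Big)^2\le\sum_{m=1}^\infty\frac{4M^2}{m^2}<\infty .$$

The series on the left thus converges almost surely, and so $W_{m^2}/m^2\to0$ almost surely. For $m^2\le n<(m+1)^2$ we have $|W_n-W_{m^2}|\le4Mm$. Therefore $W_n/n\to0$ almost surely. Since $Y_1+\cdots+Y_n\ge nb+W_n$, the lemma follows. □
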